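\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Halve}{\textnormal{\textsc{Halve}}}
\newcommand{\Delay}{\textnormal{\textsc{Delay}}}

\title{Extrapolated parallel projection algorithms with polylogarithmic complexity in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parallel projection method averages the projections of a point onto a minibatch of convex sets and extrapolates along the averaged displacement. For general convex sets, its known complexity bounds are polynomial in the linear regularity constant $c$. We show that in every fixed dimension $n$ the choice of the stepsize alone makes this dependence polylogarithmic. One deterministic rule, which knows neither $n$ nor $c$ and keeps the iterates Fej\'er monotone, halves the distance to the intersection in $(C\log 4c)^{12n+4}$ steps, where $C$ is a large absolute constant. The rule applies to every convex function on $\R^n$ that has a minimizer and a Lipschitz gradient with known constant. There, gradient descent without momentum reaches relative accuracy $\varepsilon$ in $(C\log(2/\varepsilon))^{12n+4}$ steps, with no growth condition. The exponent has the right order: for $n\ge3$, every deterministic rule in the standard Fej\'er range of stepsizes needs $(\log c/(Cn^3\log\log c))^{n-2}$ steps on some pair of convex sets. For strongly convex problems with randomly sampled, projectable, linearly regular constraints, the rule gives a minibatch speedup that is linear up to size $c$, apart from factors that are polylogarithmic for fixed $n$.
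\end{abstract}

\section{Introduction}

A convex problem with very many constraints is often solved by alternating a step on the objective with a feasibility step on a few sampled constraints. When the sampled constraints are processed in parallel, their corrections are averaged. The average may be much shorter than the individual corrections, and it is natural to lengthen it by an extrapolated stepsize $\beta$.

Nedi\'c and Necoara \cite{NN} analyzed such a scheme. For projectable sets, their bound on the number of feasibility steps needed to halve the distance to the feasible set is of order $cL_N$. Here $c$ is the linear regularity constant and $L_N\le1$ is the largest value, along the run, of a ratio $L_N^k$ that measures how much the $N$ corrections agree. The bound shows no gain from minibatching when $L_N=1$. They also proposed adaptive stepsizes in the range $(0,2/L_N^k)$ and left their analysis for future work. We ask how much extrapolation can achieve when the stepsizes in this range are chosen as well as possible.

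\medskip
\noindent\textit{Contributions}. In fixed dimension $n\ge3$, the answer for deterministic rules is $(\log c)^{\Theta(n)}$ steps.

For the upper bound we give a short recursive rule. A call of the rule follows a fixed list of stepsizes until the gradient norm has halved. Whenever a step makes the gradient too large, the rule calls itself to bring the gradient back down. The main fact is geometric: on a smooth convex function in $\R^n$, \textit{at most $3n+1$ calls are ever active together} (Theorem~\ref{thm:depth}). The reason is that nested calls travel in directions whose pairwise angles are almost non-acute. It follows that gradient descent reaches relative accuracy $\varepsilon$ in $(C\log(2/\varepsilon))^{12n+4}$ steps on every smooth convex function with a minimizer (Theorem~\ref{thm:main}). For a $c$-regular minibatch of closed convex sets, $(C\log 4c)^{12n+4}$ parallel projection steps halve the distance to the intersection, and all stepsizes lie in $[1/2,1/L_N^k]$ (Corollary~\ref{cor:sets}).

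For the lower bound we construct, against any deterministic rule with stepsizes in $[0,2/L_N^k]$, two convex sets on which halving the distance takes at least $(\log c/(Cn^3\log\log c))^{n-2}$ steps (Theorem~\ref{thm:lower}). In particular, no such rule has complexity polynomial in both $n$ and $\log c$.

Finally, we insert the rule into the random minibatch subgradient scheme. For a strongly convex objective and projectable, linearly regular constraints, the factor $cL_N$ in the number of parallel steps is replaced by $(1+c/N)(C\log 2cN)^{{\cal O}(n)}$, whatever the value of $L_N$ (Theorem~\ref{thm:opt}).

These are complexity results. The constants are very large, and the upper bounds improve on dimension-free ones only when $\log c$ or $\log(1/\varepsilon)$ is large compared with $n$.

\medskip
\noindent\textit{Related works}. Extrapolated parallel projections go back to Pierra \cite{Pie} and Combettes \cite{Com}, and their stepsize is a form of Polyak's \cite{Pol}. Randomized and minibatch versions are studied in \cite{NRP,NN,CM,ZCWZ}, with linear rates that depend polynomially on the conditioning. Stepsizes alone are known to accelerate gradient descent. Chebyshev steps give the square root of the condition number on quadratics \cite{You}. Silver steps give the power $0.786\ldots$ on smooth strongly convex functions \cite{AP1}, and random steps give the square root, asymptotically, on separable ones \cite{AP2}. These bounds are dimension-free but polynomial. Adaptive rules can do much better on quadratics \cite{Gu}.

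Two works are closest to ours. Kelner et al.\ \cite{BSLS} interleave long and short gradient steps recursively. They obtain a polylogarithmic dependence on the condition number for a sum of a fixed number of well-conditioned functions acting on orthogonal subspaces. Davis, Drusvyatskiy and Jiang \cite{DDJ} alternate short steps with long Polyak steps and prove nearly linear local convergence under fourth-order growth and higher-order smoothness. Repairing a long step by shorter ones is also the basis of telescopic integrators for stiff equations \cite{GK}. We use this idea as well. What is new is that no decomposition, growth condition or second derivative is needed, since convexity itself limits the depth of the recursion.

Cutting-plane methods have logarithmic complexity in fixed dimension, with a far better dependence on $n$ \cite{NY}. They maintain a localization set and may query any point of it. Our results show how much of this survives when every move must follow the current gradient. Among our tools, Lemma~\ref{lem:sweep} is in the spirit of last-iterate analyses of the subgradient method \cite{SZ,ZG}. The packing step is a variant of Rankin's bound \cite{Ran}, and the lower bound uses a resisting oracle \cite{NY}.

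\medskip
\noindent\textit{Notation}. Norms are Euclidean, and $\Ball(p,\rho)$ is the closed ball of center $p$ and radius $\rho$. The projection onto a closed convex set $X$ is $\Pi_X$. The unit vectors are $e_j$. For a vector $\xi$, the symbols $\xi_{\le j}$, $\xi_{>j}$, and so on denote the corresponding blocks of coordinates.

\medskip
\noindent\textit{Outline}. Section~\ref{sec:problem} states the problem. Section~\ref{sec:alg} presents the rule and its convergence rates, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:opt} adds the objective function and random minibatches. Section~\ref{sec:ext} discusses extensions and limits.

\subsection{Problem formulation}\label{sec:problem}

The underlying problem is
\begin{equation}\label{eq:problem}
\text{minimize } f(x)\quad\text{subject to}\quad x\in X=Y\cap\bigcap_{\omega\in\mathscr A}X_\omega\subseteq\R^n,
\end{equation}
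where indices $\omega\in\mathscr A$ can be sampled from a distribution $\mathbf P$. The following assumptions are those of \cite{NN} for projectable sets. They are used only in Section~\ref{sec:opt}.

\begin{assumption}\label{as:base}
The sets $Y$ and $X_\omega$ are closed and convex, their projections are available and measurable in $\omega$, and $X\ne\emptyset$. The function $f$ is $\mu$-strongly convex on $Y$ and has subgradients $s_f(x)$ of norm at most $M_f$ there.
\end{assumption}

\begin{assumption}\label{as:reg}
There is $c\ge1$ with $\dist^2(y,X)\le c\,\EXP{\dist^2(y,X_\omega)}$ for all $y\in Y$.
\end{assumption}

For a minibatch $X_1,\dots,X_N$ of closed convex sets with a common point, put
\begin{equation}\label{eq:F}
F(z)=\frac1{2N}\sum_{i=1}^N\dist^2(z,X_i),\qquad
\nabla F(z)=\frac1N\sum_{i=1}^N\bigl(z-\Pi_{X_i}[z]\bigr).
\end{equation}
This function is convex, its minimum is $0$, and its gradient is $1$-Lipschitz. The parallel feasibility step and the ratio of \cite{NN} are
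\begin{equation}\label{eq:step}
z^+=z-\beta\nabla F(z),\qquad L_N(z)=\frac{\|\nabla F(z)\|^2}{2F(z)}\le1 .
\end{equation}
Thus $L_N^k$ is the value of $L_N(\cdot)$ at the $k$-th point. For $y\in\bigcap_iX_i$ we have $\la\nabla F(z),z-y\ra\ge2F(z)$, and hence
\begin{equation}\label{eq:fejer}
\|z^+-y\|^2\le\|z-y\|^2-2\beta\bigl(2-\beta L_N(z)\bigr)F(z).
\end{equation}
We call $[0,2/L_N(z)]$ the \textit{Fej\'er range}. The minibatch is \textit{$c$-regular} if $\dist^2(z,\bigcap_iX_i)\le2cF(z)$ for all $z$. This is Assumption~\ref{as:reg} for $Y=\R^n$ and the uniform distribution on the minibatch.

\section{Parallel algorithm with nested extrapolation}\label{sec:alg}

In this section $F:\R^n\to\R$ is any convex function with an $L$-Lipschitz gradient and a nonempty set $Z^*$ of minimizers. Fix the absolute constants
\[
G=2^{20},\qquad B=2^{50}=1024\,G^2 .
\]
A \textit{sweep of height $\sigma\ge0$} is the list $2^\sigma,2^{\sigma-1},\dots,1$ with each entry repeated $B(\sigma+1)$ times in a row. Let $h_1,h_2,\dots$ consist of $B$ sweeps of height $0$, then $B$ sweeps of height $1$, and so on. In the following procedure the iterate $z$ is global, while $\eta$ and $t$ are local to each call.

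\begin{center}
\fbox{\parbox{13cm}{
\begin{center}\textbf{Algorithm (procedure \Halve)}\end{center}
Given $z$ with $\nabla F(z)\neq0$, set $\eta=\|\nabla F(z)\|$. For $t=1,2,\dots$ repeat:
\begin{enumerate}
\item Update $z\leftarrow z-\beta\nabla F(z)$, where
\[
\beta=\frac{h_t}{2L}\quad\text{(plain)},\qquad\text{or}\qquad
\beta=\min\left\{\frac{h_t}{2L},\ \frac{2F(z)}{\|\nabla F(z)\|^2}\right\}\quad\text{(capped)}.
\]
\item While $\|\nabla F(z)\|>G\eta$, call \Halve.
\item If $\|\nabla F(z)\|\le\eta/2$, return.
\end{enumerate}}}
\end{center}

The capped version is used only when $\min F=0$. All results of this section on general $F$ hold for both versions. For the function \eqref{eq:F} we take $L=1$, and the capped stepsize is $\min\{h_t/2,1/L_N(z)\}$. By \eqref{eq:fejer}, each step then multiplies the squared distance to the intersection of a $c$-regular minibatch by at most $1-1/(2c)$, in any dimension. The procedure has no trial points and never restores an earlier iterate. Besides $z$, it stores one pair $(\eta,t)$ for each active call.

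Replacing $F$ by $F/(2L)$ does not change the iterates. In the proofs of this section we therefore take $L=1/2$, so that the plain stepsize is $h_t$.

\subsection{Preliminary results}

A \textit{piece} $S$ is a finite, possibly empty, run of consecutive steps $z_{k+1}=z_k-\beta_k\nabla F(z_k)$. If it leads from $a$ to $b$, we define its time, drop and surplus by
\[
u=\sum_k\beta_k,\qquad \Delta=F(a)-F(b),\qquad
A=\sum_k\beta_k\bigl(F(z_k)-F(b)\bigr)-\frac12\sum_k\beta_k^2\|\nabla F(z_k)\|^2 .
\]
For $\nu\ge0$, we say that $S$ \textit{has speed $\nu$} if $A\ge\frac12\nu^2u^2$. It then also has every smaller speed.

\begin{lemma}\label{lem:piece}
For a piece from $a$ to $b$ and any $y\in\R^n$,
\begin{equation}\label{eq:evi}
\tfrac12\|b-y\|^2+A\le\tfrac12\|a-y\|^2+u\bigl(F(y)-F(b)\bigr).
\end{equation}
Moreover $2A\le u\Delta$, and two consecutive pieces satisfy
\begin{equation}\label{eq:concat}
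A(S_1S_2)=A(S_1)+A(S_2)+u(S_1)\Delta(S_2).
\end{equation}
A piece of speed $\nu$ satisfies $\|a-b\|\ge\nu u$ and $\Delta\ge\nu^2u$. A concatenation of pieces of speed $\nu$ has speed $\nu$.
\end{lemma}

\begin{proof}
By convexity,
\[
\tfrac12\|z_{k+1}-y\|^2\le\tfrac12\|z_k-y\|^2-\beta_k\bigl(F(z_k)-F(y)\bigr)+\tfrac12\beta_k^2\|\nabla F(z_k)\|^2 .
\]
Summing gives \eqref{eq:evi}. The choices $y=b$ and $y=a$ give $A\le\frac12\|a-b\|^2\le u\Delta-A$. This proves $2A\le u\Delta$ and the two bounds for speed $\nu$. Identity \eqref{eq:concat} follows from the definition. For two pieces of speed $\nu$, its right side is at least $\frac12\nu^2(u_1^2+u_2^2+2u_1u_2)$.
\end{proof}

Consider a call with parameter $\eta$, and write $\Gamma=G\eta$. A \textit{move} is one completed pass through its loop. It consists of the step in line 1 followed by the \textit{recovery}, which is the piece produced in line 2. A \textit{checkpoint} is the initial point of the call or the end of one of its moves. A \textit{stage} is the piece from the initial point to a checkpoint. Every move starts at a point $p$ with $\eta/2<\|\nabla F(p)\|\le\Gamma$ and ends at a point with gradient norm at most $\Gamma$.

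A move is \textit{good} if its recovery has speed $\Gamma/8$. Lemma~\ref{lem:stage} will show that all moves are good.

\begin{lemma}\label{lem:move}
(a) A move with $h_t=1$ has stepsize $1$, an empty recovery and speed $\eta/\sqrt8$.

\noindent(b) A good move with stepsize $h$ and total time $W$ satisfies
\begin{equation}\label{eq:move}
A\ge\tfrac12\eta^2W^2-2\Gamma^2h^2,\qquad \Delta\ge\eta^2W-4\Gamma^2h .
\end{equation}
\end{lemma}

\begin{proof}
(a) If $\min F=0$, then $F\ge\|\nabla F\|^2$, so the cap is at least $2$. A step of size $1\le2/L$ does not increase the gradient norm, by cocoercivity of $\nabla F$. Hence the recovery is empty. If $p$ is the starting point, the descent lemma gives $\Delta\ge\frac34\|\nabla F(p)\|^2$. Thus $A\ge\frac14\|\nabla F(p)\|^2\ge\eta^2/16$.

(b) Let the move go from $p$ to $p'$, and let $s\le\Gamma h$ be the length of its first step. We claim that $\Delta\ge-\Gamma^2h$. Suppose $\Delta<0$, and apply \eqref{eq:evi} to the recovery with $y=p$. This gives $\|p'-p\|\le s$, so $\Delta\ge-\|\nabla F(p')\|s\ge-\Gamma^2h$.

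Let $\tau=W-h$ be the time of the recovery and $A_{\rm rec}$ its surplus. By \eqref{eq:concat},
\[
A=h\Delta-\tfrac12s^2+A_{\rm rec}\ge-\tfrac32\Gamma^2h^2+\tfrac1{128}\Gamma^2\tau^2 .
\]
Since $\frac12\eta^2W^2\le\eta^2h^2+\eta^2\tau^2\le\frac12\Gamma^2h^2+\frac1{128}\Gamma^2\tau^2$, the first inequality follows. The second follows from $\Delta\ge2A/W$ and $h\le W$.
\end{proof}

The negative terms in \eqref{eq:move} are the cost of a long step. The shorter steps that follow it in the sweep pay for this cost.

\begin{lemma}\label{lem:sweep}
A completed sweep whose moves are good has speed $\eta/4$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the height and $b=B(\sigma+1)$. The last $b$ moves form a piece of speed $\eta/\sqrt8$, by Lemma~\ref{lem:move}(a). We extend this piece backwards. Suppose a final piece $S$ of the sweep has time $u$ and speed $\nu\le\eta$. Let $M$ be the preceding move, with stepsize $h$ and time $W$. By \eqref{eq:concat} and \eqref{eq:move},
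\[
A(MS)\ge\tfrac12\eta^2W^2-2\Gamma^2h^2+\tfrac12\nu^2u^2+W\nu^2u
\ge\frac12\left(\nu^2-\frac{4\Gamma^2h^2}{u^2}\right)(u+W)^2 .
\]
Let $2^m$, with $m\ge1$, be the scheduled stepsize of $M$. If the cap shortens no later move of the sweep, then $u\ge b\,2^{m-1}$. The squared speed then decreases by at most $16\Gamma^2/b^2$. There are $\sigma b$ moves with $m\ge1$, so the total decrease is at most $16\Gamma^2/B=\eta^2/64$. Consequently, a final piece has speed $\eta/4$ provided that none of its moves, except possibly the first, is shortened.

It remains to show that no move of the sweep is shortened. Otherwise take the last such move, with starting point $p$ and scheduled stepsize $2^m\ge2$. Since the cap is active, $F(p)<2^{m-1}\Gamma^2$. The final piece starting at $p$ has speed $\eta/4$ and time at least $B2^{m-1}$. As $F\ge0$, we get $F(p)\ge\Delta\ge\eta^2B2^{m-1}/16=64\cdot2^{m-1}\Gamma^2$, a contradiction.
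\end{proof}

\begin{lemma}\label{lem:stage}
All moves are good, and every stage of a call with parameter $\eta$ has speed $\eta/8$.
\end{lemma}

\begin{proof}
We use induction on the number of steps in the stage. Each call made in line 2 during the stage is completed, so it is itself a stage with fewer steps. Its parameter exceeds $\Gamma$, so it has speed $\Gamma/8$. By Lemma~\ref{lem:piece}, all moves of our stage are good.

If the stage contains only moves from sweeps of height $0$, we use Lemma~\ref{lem:move}(a). Otherwise write it as $S_1S_2$, where $S_1$ consists of completed sweeps and $S_2$ is an initial part of a sweep of height $\sigma\ge1$. Let $u=u_1+u_2$ be the total time. The scheduled stepsizes in a sweep of height $\sigma$ add up to
\[
\Theta_\sigma=B(\sigma+1)(2^{\sigma+1}-1)\le6\,\Theta_{\sigma-1}.
\]
Since $S_1$ contains $B$ sweeps of height $\sigma-1$, in which no move is shortened,
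\begin{equation}\label{eq:past}
u_1\ge B\Theta_{\sigma-1}\ge\max\{B\Theta_\sigma/6,\ B^22^{\sigma-1}\}.
\end{equation}
Let $h^{(j)}$ and $W_j$ be the stepsizes and times of the moves in $S_2$. By \eqref{eq:concat} and \eqref{eq:move}, we have $\Delta(S_2)\ge\eta^2u_2-4\Gamma^2\Theta_\sigma$ and
\[
A(S_2)\ge\tfrac12\eta^2u_2^2-4\Gamma^2\sum_jh^{(j)}\Bigl(\tfrac12h^{(j)}+\sum_{i<j}W_i\Bigr)
\ge\tfrac12\eta^2u_2^2-4\Gamma^2\Theta_\sigma u_2 .
\]
Lemmas~\ref{lem:piece} and~\ref{lem:sweep} give $A(S_1)\ge\eta^2u_1^2/32$. Therefore
\[
A(S_1S_2)\ge\frac{\eta^2u^2}{32}-4\Gamma^2\Theta_\sigma u
\ge\left(\frac1{32}-\frac{24G^2}{B}\right)\eta^2u^2=\frac{\eta^2u^2}{128}.\qedhere
\]
\end{proof}

Define the \textit{range} of a stage from $a$ to $p$, with time $u$, as $r=\eta u$. Inequality \eqref{eq:evi} with $y=a$ gives $\frac12\|p-a\|^2\le u\Delta\le u\eta\|p-a\|$. Together with Lemma~\ref{lem:stage}, this yields
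\begin{equation}\label{eq:range}
r/8\le\|p-a\|\le2r .
\end{equation}
A recovery takes place on a much smaller scale. Put $\theta=528/G<1/1900$.

\begin{lemma}\label{lem:confine}
Let a stage have time $u$, range $r$ and end point $p$. Suppose that the next step has stepsize $h$, length $s$ and end point $q$, and that it is followed by at least one call in line 2. Let $z$ be a checkpoint of one of these calls, and let $\tau$ be the time from $q$ to $z$. Then
\[
h\le u,\qquad s\le r/G,\qquad \tau\le u,\qquad \|z-p\|\le33r/G .
\]
Every stage of these calls has range at most $\theta r$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:move}(a), the step belongs to a sweep of height $\sigma\ge1$. Hence \eqref{eq:past} gives $h\le2u/B^2$, and $s\le G\eta h\le r/G$.

Let $a$ be the initial point of the stage, $D=\|z-p\|$ and $\bar\tau=\eta\tau$. Since $F(p)\le F(a)$, convexity and \eqref{eq:range} give
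\[
F(p)-F(z)\le\eta\|z-a\|\le\eta(2r+D).
\]
The piece from $q$ to $z$ has speed $G\eta/8$. Applying \eqref{eq:evi} to it with $y=p$, we get
\[
\tfrac12D^2+\tfrac1{128}G^2\bar\tau^2\le\tfrac12s^2+\bar\tau(2r+D).
\]
Using $\bar\tau D\le\frac14D^2+\bar\tau^2$, we obtain
\[
\tfrac14D^2+\tfrac1{256}G^2\bar\tau^2\le\tfrac12s^2+2r\bar\tau .
\]
This is impossible if $\bar\tau>r$, so $\tau\le u$. Also $2r\bar\tau-G^2\bar\tau^2/256\le256r^2/G^2$, so $D^2\le1026r^2/G^2$. Any two such checkpoints are thus within $66r/G$ of each other. The last claim now follows from \eqref{eq:range}.
\end{proof}

\subsection{Convergence rates}

The dimension enters only through the next theorem.

\begin{theorem}\label{thm:depth}
For a convex function on $\R^n$ with an $L$-Lipschitz gradient and a minimizer, at most $3n+1$ calls of \Halve{} are active at any moment.
\end{theorem}

\begin{proof}
Suppose that $k+1$ nested calls are active, numbered from the outermost, and that the last has just begun at the point $x$. Let $a_j$ and $\eta_j$ be the initial point and the parameter of call $j$. For $j\le k$, let $p_j$ be its latest checkpoint, and let $u_j$ and $r_j$ be the time and range of the stage ending there. Let $q_j$ be the end of the step taken from $p_j$. Put $p_{k+1}=a_{k+1}=x$ and $w_j=x-a_j$.

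By construction $\eta_{j+1}>G\eta_j$. By Lemma~\ref{lem:confine}, $r_{j+1}\le\theta r_j$ for $j<k$, and both $a_{j+1}$ and $p_{j+1}$ lie within $33r_j/G$ of $p_j$. With \eqref{eq:range}, this gives
\begin{equation}\label{eq:sizes}
r_i/9\le\|w_i\|\le3r_i,\qquad \|p_l-a_i\|\le3r_i,\qquad \|a_{l+1}-a_i\|\le3r_i\qquad(i\le l\le k).
\end{equation}

Fix $i<j\le k$, and follow the function $\phi=\frac12\|\cdot-a_i\|^2$ from $a_j$ to $x$. This part of the trajectory consists of the pieces $a_l\to p_l$, $p_l\to q_l$ and $q_l\to a_{l+1}$ for $l=j,\dots,k$. Each has time at most $u_l$. The first and third have nonnegative surplus, and the second is a single step of length at most $r_l/G$. By convexity and \eqref{eq:sizes}, both $F(a_i)-F(p_l)$ and $F(a_i)-F(a_{l+1})$ are at most $3\eta_ir_i$. Apply \eqref{eq:evi} with $y=a_i$ to the first and third pieces, and the one-step inequality from its proof to the second. We get
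\[
\phi(x)-\phi(a_j)\le\sum_{l=j}^k\left(9u_l\eta_ir_i+\frac{r_l^2}{2G^2}\right)
\le18\,G^{i-j}r_ir_j+\frac{r_j^2}{G^2},
\]
where we used $u_l\eta_i\le G^{i-j}r_l$. Since $a_j-a_i=w_i-w_j$ and $r_j\le\theta^{j-i}r_i$,
\[
\la w_i,w_j\ra=\phi(x)-\phi(a_j)+\tfrac12\|w_j\|^2\le5\,\theta^{j-i}r_ir_j .
\]

Let $(t_{ij})$ be the Gram matrix of the $k$ unit vectors $w_j/\|w_j\|$. By \eqref{eq:sizes}, $t_{ij}\le405\,\theta^{|i-j|}$ for $i\ne j$. The positive off-diagonal entries in any row therefore add up to at most $810\theta/(1-\theta)<1/2$. The matrix is positive semidefinite, with trace $k$ and rank at most $n$. Hence $\sum t_{ij}^2\ge k^2/n$ and $\sum t_{ij}\ge0$. Finally, $t^2+t\le2\max\{t,0\}$ on $[-1,1]$. It follows that
\[
\frac{k^2}{n}\le\sum_{i,j}(t_{ij}^2+t_{ij})\le2k+k,
\]
that is, $k\le3n$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $F:\R^n\to\R$ be convex with an $L$-Lipschitz gradient and a nonempty set $Z^*$ of minimizers. Let $C_*=2^{27}$.
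\begin{itemize}
\item[(a)] A call of \Halve{} from $a\notin Z^*$ returns after at most
\[
\bigl(C_*\log_2(2\kappa_a)\bigr)^{12n+3}\ \text{ steps},\qquad\text{where }\ \kappa_a=\frac{L\dist(a,Z^*)}{\|\nabla F(a)\|}.
\]
Its end point is no farther than $a$ from any minimizer.
\item[(b)] Let $R=\dist(z_0,Z^*)$ and $0<\varepsilon<1$. Repeated calls from $z_0$ reach a point with
\[
\|\nabla F(z)\|\le\varepsilon LR\qquad\text{and}\qquad F(z)-\min F\le\varepsilon LR^2
\]
within $\bigl(C_*\log_2(2/\varepsilon)\bigr)^{12n+4}$ steps.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Stages have nonnegative surplus. By \eqref{eq:evi}, every checkpoint $p$ of the call satisfies $\|p-y\|\le\|a-y\|$ for all $y\in Z^*$. Thus $\|p-a\|\le2\dist(a,Z^*)$. By \eqref{eq:range} and $L=1/2$, every stage of the call has time at most $32\kappa_a$. By Lemma~\ref{lem:confine}, the same bound holds for the stages of all nested calls.

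Let $\Lambda=\log_2(2\kappa_a)\ge1$. If any call begins a sweep of height $\sigma\ge1$, then \eqref{eq:past} gives $B^22^{\sigma-1}\le32\kappa_a$. So all heights satisfy $\sigma+1\le\Lambda$, and each call executes line 1 at most $B^2\Lambda^3$ times.

After a step in a sweep of height $\sigma\ge1$, the gradient norm is at most $(1+2^{\sigma-1})\Gamma\le2^\sigma\Gamma$. Each completed call in line 2 at least halves it. Hence a step is followed by at most $\Lambda$ calls in line 2. By Theorem~\ref{thm:depth}, the total number of steps is at most
\[
B^2\Lambda^3\sum_{d=0}^{3n}(B^2\Lambda^4)^d\le2B^{6n+2}\Lambda^{12n+3}\le(C_*\Lambda)^{12n+3}.
\]
The lemmas and Theorem~\ref{thm:depth} apply to any finite part of a run, so this count also proves that the call returns.

(b) All outermost calls start and end within distance $R$ of $Z^*$. Those that start with gradient norm above $\varepsilon LR$ have $\kappa_a\le1/\varepsilon$. There are at most $\log_2(2/\varepsilon)$ of them, because $\|\nabla F(z_0)\|\le LR$. The bound on $F$ follows by convexity.
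\end{proof}

\begin{corollary}\label{cor:sets}
Let $X_1,\dots,X_N\subseteq\R^n$ be a $c$-regular minibatch with intersection $X$, where $c\ge1$, and let $0<\varepsilon<1$. Repeated capped calls generate steps \eqref{eq:step} with $\beta\in[1/2,1/L_N(z)]$. They satisfy $\dist(z_k,X)\le\varepsilon\dist(z_0,X)$ for all
\[
k\ge\lceil\log_2(c/\varepsilon)\rceil\,\bigl(C_*\log_2(2c)\bigr)^{12n+3},
\]
unless they have stopped earlier at a point of $X$.
\end{corollary}

\begin{proof}
We have $\|\nabla F(z)\|\dist(z,X)\ge2F(z)\ge\dist^2(z,X)/c$. Hence $\kappa_a\le c$ for all $a\notin X$. After $j$ calls, $\dist(z,X)\le c\|\nabla F(z)\|\le c\,2^{-j}\dist(z_0,X)$. By \eqref{eq:fejer}, the distance never increases.
\end{proof}

\section{Lower bound for extrapolated stepsizes}\label{sec:lower}

We now show that the exponent must grow linearly with $n$, already for $N=2$. A \textit{deterministic Fej\'er rule} chooses $\beta_k\in[0,2/L_N(z_k)]$ in \eqref{eq:step} as an arbitrary function of $n$, $c$, the iterates $z_0,\dots,z_k$ and all their projections onto the individual sets.

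\subsection{Example of convex sets with nested valleys}

Let $m=n-1\ge2$. Fix a smooth function $\varphi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$, and put $\chi_j(\xi)=\xi_j\varphi(\|\xi\|)$ for $\xi\in\R^m$. There is an absolute constant $C_0\ge1$ with $\|\nabla^2\chi_j\|\le C_0$. Given an integer $\ell\ge m$, set
\[
T=\binom{\ell}{m-1},\qquad \vartheta=\frac1{16C_0mT},\qquad \rho_i=\frac{\vartheta^i}4,\qquad \rho=\rho_\ell,
\]
\[
\delta=\frac{\rho^3}{400T},\qquad K=\delta^{-(m-1)/2},\qquad \lambda_j=\frac{\rho\,\delta^{j-1}}{20K^3},\qquad
D=\operatorname{diag}\bigl(\sqrt{\lambda_1},\dots,\sqrt{\lambda_m}\bigr).
\]
Note that $\vartheta\le1/64$ and $T\vartheta\le1/32$.

Call a smooth function $\Phi:\R^m\to\R$ \textit{admissible} if it equals $\frac12\|\xi\|^2$ outside $\Ball(e_m,1/4)$ and satisfies $\|\nabla^2\Phi-I\|\le1/2$ everywhere. Such a function satisfies
\begin{equation}\label{eq:Phi}
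\tfrac14\|\xi\|^2\le\Phi(\xi)\le\tfrac34\|\xi\|^2,\qquad \Phi(\xi)\le\|\nabla\Phi(\xi)\|^2\le\tfrac94\|\xi\|^2,\qquad \|\nabla\Phi(\xi)-\xi\|\le\tfrac18 .
\end{equation}
With $\psi(x)=\Phi(Dx)-1/16$, the two sets and the initial point are
\[
X_\pm=\{(x,t)\in\R^m\times\R:\ \pm t\ge\psi(x)\},\qquad z_0=(D^{-1}e_m,0).
\]
The intersection $X=\{(x,t):\frac12\|Dx\|^2+|t|\le1/16\}$ is the same for all admissible $\Phi$. The rule may therefore even know the feasible set.

\begin{lemma}\label{lem:regular}
The pair $X_\pm$ is $c_0$-regular with $\ln c_0\le C_1n^2\ell\ln\ell$, where $C_1\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
We have $\Ball(0,1/32)\subseteq X\subseteq\Ball(0,\lambda_m^{-1/2})$. Let $d=\max_\pm\dist(z,X_\pm)$. For either sign, the point $z'=z/(1+32d)$ is a convex combination of $\Pi_{X_\pm}[z]$ and a point of $\Ball(0,1/32)$. Hence $z'\in X$, and $\dist(z,X)\le32d\|z'\|\le32d\lambda_m^{-1/2}$. We may take $c_0=2048/\lambda_m=40960K^5/\rho$. Since $mT\le\ell^m$, we have $\ln(1/\rho)={\cal O}(m\ell\ln\ell)$ and $\ln K={\cal O}(m\ln(1/\rho))$.
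\end{proof}

By symmetry, all iterates have the form $(x,0)$. If $(x,0)\notin X$, its projections are $(y,\pm\psi(y))$, where $y$ is the unique point with
\begin{equation}\label{eq:foot}
\psi(y)>0,\qquad x-y=\psi(y)\nabla\psi(y).
\end{equation}
We call $\xi=Dx$ the \textit{query}, and we write $\zeta=Dy$ and $\gamma=\nabla\Phi(\zeta)$. Since $0\in X$, inequality \eqref{eq:fejer} and nonexpansiveness of projections give $\|y\|\le\|x\|\le\lambda_m^{-1/2}$. Thus $\|\zeta\|\le K$. By \eqref{eq:Phi}, we get $\|\nabla\psi(y)\|=\|D\gamma\|\le1$ and
\begin{equation}\label{eq:near}
\|\xi-\zeta\|=\psi(y)\|D^2\gamma\|\le\tfrac98\lambda_1K^3\le\rho/10 .
\end{equation}
By \eqref{eq:foot} and \eqref{eq:near}, the projections do not change if $\Phi$ is replaced by an admissible function that agrees with it on $\Ball(\xi,\rho)$.

Here $L_N=\|D\gamma\|^2/(1+\|D\gamma\|^2)$. With $h=\beta\psi(y)$, the next query is therefore
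\begin{equation}\label{eq:next}
\xi^+=\xi-hD^2\gamma,\qquad 0\le h\le\frac{4\|\gamma\|^2}{\|D\gamma\|^2}.
\end{equation}

The next lemma says that the coordinates after the $j$-th can hardly move until $\Phi$ has been almost minimized over the first $j$ coordinates.

\begin{lemma}\label{lem:block}
Let $1\le j<m$, and let $p\in\Ball(e_m,1/4)$ satisfy $\nabla\Phi(p)_{\le j}=0$. If a query $\xi$ satisfies $\|\xi_{>j}-p_{>j}\|\le\rho/10$ and $|\xi_j-p_j|\ge3\rho$, then the iterate is outside $X$ and $\|\xi^+_{>j}-\xi_{>j}\|\le\rho/(10T)$.
\end{lemma}

\begin{proof}
The iterate is outside $X$ because $\xi_m>1/2$. Put $\xi'=(\xi_{\le j},p_{>j})$. Strong convexity in the first $j$ coordinates gives $\|\nabla\Phi(\xi')_{\le j}\|\ge3\rho/2$. By \eqref{eq:near}, $\|\zeta-\xi'\|\le\rho/5$, so $\|\gamma_{\le j}\|\ge\rho$. By \eqref{eq:Phi}, $\|\gamma_{>j}\|\le\frac54+\frac\rho5+\frac18\le2$. Now \eqref{eq:next} gives
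\[
\|\xi^+_{>j}-\xi_{>j}\|\le2h\lambda_{j+1}
\le8\delta\,\frac{\|\gamma_{\le j}\|^2+4}{\|\gamma_{\le j}\|^2}\le\frac{40\delta}{\rho^2}=\frac{\rho}{10T}.\qedhere
\]
\end{proof}

\subsection{Complexity bound}

The adversary starts with $\Phi=\frac12\|\cdot\|^2$ and modifies it as the run proceeds. At any moment one query is \textit{pending}. To \textit{answer} it is to reveal its two projections for the current $\Phi$, after which the rule produces the next query. The construction stops once $T$ queries have been answered.

The adversary uses a recursive procedure $\Delay(j,i_0,p)$, where $0\le j<m$ and $0\le i_0\le\ell-j$. It is entered under the following conditions, with $i=i_0$:
\begin{itemize}
\item[(H1)] $\Ball(p,\rho_i)\subseteq\Ball(e_m,1/4)$, $\nabla^2\Phi=I$ on $\Ball(p,\rho_i)$, and $\nabla\Phi(p)_{\le j}=0$.
\item[(H2)] The pending query has $\xi_{>j}=p_{>j}$, and every answered query $\xi'$ has $\|\xi'_{>j}-p_{>j}\|\ge\rho_i$.
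\end{itemize}
If $j=0$, the procedure answers the pending query and returns. If $j\ge1$, it plays the following round for each $i=i_0,\dots,\ell-j$.
\begin{enumerate}
\item Answer queries, leaving $\Phi$ unchanged, until the pending query $\xi$ satisfies both $\|\xi_{\ge j}-p_{\ge j}\|\le\frac78\rho_i$ and $\|\xi_{\ge j}-\xi'_{\ge j}\|\ge\rho_{i+1}$ for all answered $\xi'$.
\item If $|\xi_j-p_j|\ge4\rho_{i+1}$, put $p'=p$. Otherwise put $p'=p+8\rho_{i+1}e_j$ and add to $\Phi$ the function $-8\vartheta\rho_i^2\,\chi_j\bigl((\cdot-p)/\rho_i\bigr)$.
\item Run $\Delay(j-1,i+1,w)$ with $w=(p_{<j},\xi_{\ge j})$. Then replace $p$ by $p'$.
\end{enumerate}
Every run answers the query that is pending at its start. Thus a query causes at most one modification for each value of $j$, and there are at most $mT$ modifications. Each changes the Hessian by at most $8\vartheta C_0=1/(2mT)$. Together with part (a) below, this keeps $\Phi$ admissible.

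\begin{lemma}\label{lem:delay}
A run of $\Delay(j,i_0,p)$ entered under (H1) and (H2) has the following properties.
\begin{itemize}
\item[(a)] It changes $\Phi$ only inside its initial ball $\Ball(p,\rho_{i_0})$, and it changes no earlier answer.
\item[(b)] Every query that it answers has $\|\xi_{>j}-p_{>j}\|\le\rho/10$.
\item[(c)] If it returns, it has answered at least $\binom{\ell-i_0}{j}$ queries.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being clear. Let $j\ge1$, and note that $p_{>j}$ does not change during the run. We maintain two claims by induction in time.
\begin{itemize}
\item[(I1)] At the start of round $i$, (H1) holds and all answered queries have $\|\xi'_{\ge j}-p_{\ge j}\|\ge\rho_i$.
\item[(I2)] After $k$ answers in this run, the pending query has $\|\xi_{>j}-p_{>j}\|\le k\rho/(10T)$.
\end{itemize}
Both hold initially, and (I2) implies (b). Consider round $i$.

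In the coordinates $\ge j$, a query answered in step 1 is either farther than $\frac78\rho_i$ from $p$ or within $\rho_{i+1}$ of an earlier query. So, throughout step 1, all answered queries satisfy
\begin{equation}\label{eq:far}
\|\xi'_{\ge j}-p_{\ge j}\|\ge\tfrac78\rho_i-T\rho_{i+1}\ge\tfrac34\rho_i .
\end{equation}
By (I2), those answered in step 1 have $|\xi'_j-p_j|\ge\frac34\rho_i-\rho/10\ge3\rho$. Lemma~\ref{lem:block} then preserves (I2).

The function added in step 2 is supported in $\Ball(p,\rho_i/2)$. By \eqref{eq:far}, it changes no earlier answer. On $\Ball(p,\rho_i/4)$ it is affine, with gradient $-8\rho_{i+1}e_j$. Whether or not it is added, we have $|w_j-p'_j|\ge4\rho_{i+1}$. Hence the balls $\Ball(w,\rho_{i+1})$ and $\Ball(p',\rho_{i+1})$ are disjoint. Both lie in $\Ball(p,\rho_i)$, and they lie in $\Ball(p,\rho_i/4)$ if the function is added. It follows that $\nabla^2\Phi=I$ on both balls, that $\nabla\Phi(p')_{\le j}=0$, and that $\nabla\Phi(w)_{<j}=0$.

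The run in step 3 is therefore entered under (H1). It satisfies (H2) by the stopping condition of step 1. By (a) for $j-1$, it leaves $\Phi$ unchanged on $\Ball(p',\rho_{i+1})$. By (b) for $j-1$, each query $\xi'$ that it answers has $|\xi'_j-w_j|\le\rho/10$, so $|\xi'_j-p'_j|\ge3\rho_{i+1}\ge3\rho$. Lemma~\ref{lem:block}, applied with $p'$, again preserves (I2). The last inequality and \eqref{eq:far} also give (I1) for the next round.

All balls used lie inside the initial one, which proves (a). For (c), the rounds answer at least
\[
\sum_{i=i_0}^{\ell-j}\binom{\ell-i-1}{j-1}=\binom{\ell-i_0}{j}
\]
queries.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n\ge3$ and $c\ge16$. For every deterministic Fej\'er rule there are a $c$-regular pair of closed convex sets in $\R^n$, with intersection $X$, and an initial point $z_0$ such that
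\[
\dist(z_k,X)>\tfrac12\dist(z_0,X)\qquad\text{for all}\quad k<\left(\frac{\ln c}{Cn^3\ln\ln c}\right)^{n-2}.
\]
\end{theorem}

\begin{proof}
Take $C=2C_1$ and let $b$ be the fraction in parentheses. If $b\le1$, the claim concerns only $k=0$, and two copies of a halfspace suffice. Otherwise let $\ell=\lfloor2nb\rfloor$. Then $m<nb\le\ell\le\ln c$. Lemma~\ref{lem:regular} gives $c_0\le c$, and $T\ge(\ell/(m-1))^{m-1}\ge b^{n-2}$.

Run $\Delay(m-1,0,e_m)$, for which (H1) and (H2) hold. By Lemma~\ref{lem:delay}, it answers $T$ queries, and all answers are correct for the final admissible $\Phi$. Each of these queries has $\xi_m\ge0.9$, while every $(x,t)\in X$ has $(Dx)_m\le1/\sqrt8$. Thus, for $k<T$,
\[
\dist(z_k,X)>\tfrac12\lambda_m^{-1/2}=\tfrac12\|z_0\|\ge\tfrac12\dist(z_0,X).\qedhere
\]
\end{proof}

For fixed $n\ge3$ and $c\to\infty$, Corollary~\ref{cor:sets} and Theorem~\ref{thm:lower} place the best worst-case halving time of deterministic Fej\'er rules between $(\log c)^{n-2-o(1)}$ and $(\log c)^{12n+4+o(1)}$.

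\section{Random minibatch subgradient algorithm}\label{sec:opt}

We return to problem \eqref{eq:problem}, with solution $x^*$ and optimal value $f^*$. Each minibatch is now kept for several parallel steps. It need not be regular itself, since Theorem~\ref{thm:main}(b) requires no growth condition. In this section we put
\[
T=\left\lceil\bigl(C_*\log_2(128c(N+1))\bigr)^{12n+4}\right\rceil,\qquad
q=\frac{N}{4T(N+2c)},\qquad \alpha_k=\frac2{\mu(k+2)} .
\]

\begin{center}
\fbox{\parbox{13cm}{
\begin{center}\textbf{Algorithm (random minibatch case)}\end{center}
Choose $x_0\in Y$ and $N\ge1$. For $k\ge1$ repeat:
\begin{enumerate}
\item Set $v_k=\Pi_Y[x_{k-1}-\alpha_{k-1}s_f(x_{k-1})]$.
\item Draw $\omega_1,\dots,\omega_N$ from $\mathbf P$, independently of each other and of the past. Form the function \eqref{eq:F} for the $N+1$ sets $Y,X_{\omega_1},\dots,X_{\omega_N}$.
\item Starting from $z=v_k$, make repeated capped calls of \Halve{} with $L=1$. Stop after $T$ steps, or earlier if the gradient vanishes. Set $x_k=\Pi_Y[z]$.
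\end{enumerate}}}
\end{center}

\begin{lemma}\label{lem:batch}
Under Assumptions~\ref{as:base} and~\ref{as:reg}, every $y\in X$ satisfies $\|x_k-y\|\le\|v_k-y\|$ and
\[
\EXP{\|x_k-y\|^2\mid v_k}\le\|v_k-y\|^2-q\dist^2(v_k,X).
\]
\end{lemma}

\begin{proof}
Condition on $v=v_k$. Put $d=\dist(v,X)$ and $\varrho=d/\sqrt{8c}$. Let $Q$ be the sum of the squared lengths of the feasibility steps. Since $\beta\le1/L_N(z)$, the decrease in \eqref{eq:fejer} is at least $\|z^+-z\|^2$. Hence $\|x_k-y\|^2\le\|v-y\|^2-Q$, and it suffices to show that $\EXP{Q}\ge qd^2$.

Let $K_i$ be the closed convex set of points of $Y$ within distance $\varrho$ of each of $X_{\omega_1},\dots,X_{\omega_i}$. Put $y_i=\Pi_{K_i}[v]$ and $D_i=\|v-y_i\|^2$, so that $D_0=0$. Apply Theorem~\ref{thm:main}(b) with $\varepsilon=1/(64c(N+1))$ and $R\le d$. It shows that some iterate $z$ in line 3 is within $\varrho/2$ of all $N+1$ sets. Then $\Pi_Y[z]\in K_N$, and therefore
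\[
D_N\le\|v-z\|^2\le TQ .
\]
Since $K_{i+1}\subseteq K_i$, the projection inequality gives
\[
D_{i+1}-D_i\ge\|y_{i+1}-y_i\|^2\ge\tfrac12\dist^2(y_i,X_{\omega_{i+1}})-\varrho^2 .
\]
Also $\dist^2(y_i,X)\ge\frac12d^2-D_i$. By Assumption~\ref{as:reg}, we get
\[
\EXP{D_{i+1}}-\EXP{D_i}\ge\frac1{2c}\left(\frac{d^2}4-\EXP{D_i}\right).
\]
Thus $\EXP{D_N}\ge\frac{d^2}4\bigl(1-(1-\frac1{2c})^N\bigr)\ge\frac{d^2N}{4(N+2c)}=Tqd^2$.
\end{proof}

The rest of the argument follows the scheme of \cite{NN}.

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{as:base} and~\ref{as:reg} hold, and let $\hat x_t$ be the average of $x_1,\dots,x_t$ with weights proportional to $k+1$. Then
\[
\max\Bigl\{\EXP{|f(\hat x_t)-f^*|},\ M_f\,\EXP{\dist(\hat x_t,X)}\Bigr\}\le\frac{30M_f^2}{\mu qt}.
\]
For $0<\epsilon\le M_f^2/\mu$, the number of parallel steps needed to make this at most $\epsilon$ is
\[
{\cal O}\!\left(T^2\Bigl(1+\frac cN\Bigr)\frac{M_f^2}{\mu\epsilon}\right).
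\]
\end{theorem}

\begin{proof}
Put $d_k=\dist(x_k,X)$, $E_k=f(\Pi_X[x_k])-f^*+M_fd_k$ and $V_k=\EXP{\|v_k-x^*\|^2}$. Since $f(x_k)-f^*\ge E_k-2M_fd_k$, the subgradient step gives
\[
\|v_{k+1}-x^*\|^2\le(1-\alpha_k\mu)\|x_k-x^*\|^2-2\alpha_kE_k+4\alpha_kM_fd_k+\alpha_k^2M_f^2 .
\]
For $k\ge1$ we have $1-\alpha_k\mu=k/(k+2)\ge1/3$ and $d_k\le\dist(v_k,X)$. Use Lemma~\ref{lem:batch} and the inequality $4\alpha_kM_fd_k-qd_k^2/3\le12\alpha_k^2M_f^2/q$. After multiplication by $(k+1)(k+2)$, we obtain
\[
\frac4\mu(k+1)\EXP{E_k}\le k(k+1)V_k-(k+1)(k+2)V_{k+1}+\frac{52M_f^2}{\mu^2q}.
\]
Assumption~\ref{as:base} bounds the diameter of $Y$ by $2M_f/\mu$, so $V_1\le4M_f^2/\mu^2$. Summing over $k$ gives $\sum_{k=1}^t(k+1)\EXP{E_k}\le15tM_f^2/(\mu q)$. The weights $k+1$ add up to at least $t^2/2$. Finally, by convexity and the Lipschitz property of $f$, both $|f(\hat x_t)-f^*|$ and $M_f\dist(\hat x_t,X)$ are at most the weighted average of the $E_k$.
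\end{proof}

For fixed $n$, the factor $T^2$ is polylogarithmic in $cN$. Up to this factor, the bound decreases in proportion to $1/N$ until $N$ reaches $c$, and $L_N$ does not appear in it.

\section{Extensions}\label{sec:ext}

The dimension is used only to bound the rank of a Gram matrix of displacements. Theorems~\ref{thm:depth} and~\ref{thm:main} therefore hold with $n$ replaced by the dimension of the span of the gradients. For a minibatch of $N$ halfspaces, this dimension is at most $N$, whatever the ambient dimension.

Projections cannot be replaced by Polyak steps on arbitrary non-smooth constraint functions. Take the single constraint $g(x)=|x_1|+|x_2|/\sqrt c\le0$ in $\R^2$, with $c\ge1$. It satisfies $\dist^2(x,X)\le c\,g(x)^2$. Start at $(0,1)$, and let the oracle return subgradients $(\pm1,\pm1/\sqrt c)$. Fej\'er monotone steps stay in the unit ball, so each changes $x_2$ by at most $2/\sqrt c$. Halving the distance then takes at least $\sqrt c/4$ steps.

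Several questions remain open. We have not determined the best constant in the exponent, which lies between $1$ and $12$. Theorem~\ref{thm:lower} does not cover randomized rules or stepsizes outside the Fej\'er range. Finally, $G$ and $B$ were chosen to keep the proofs short, and we make no claim about the behavior of the rule with practical values of these constants.

\section{Conclusions}

In fixed dimension, the extrapolated stepsize of the parallel projection method is enough to remove the polynomial dependence on the regularity constant, for arbitrary closed convex sets. The same rule gives gradient descent a polylogarithmic complexity on every smooth convex function with a minimizer. Both facts come from a bound on the depth of nested recoveries that uses only convexity and smoothness. For deterministic rules in the Fej\'er range, the resulting exponent of order $n$ cannot be improved beyond a constant factor.

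\end{document}
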